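\documentclass[runningheads,leqno]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\anc}{\mathit{anc}}
\newcommand{\closed}[1]{\mathsf{closed}\,\langle #1\rangle}
\newcommand{\extends}{\mathop{\mathsf{extends}}}
\newcommand{\each}{\mathbin{;}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}
\title{Fitting Shape Expressions to an Inheritance Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask when existing ShEx shapes can be rewritten, with unchanged meaning, so that they extend one another along a prescribed hierarchy.
We consider closed shapes over pairwise disjoint triple constraints, and inheritance that extends parents without restricting them.
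In this setting we classify all hierarchies.
The problem is undecidable exactly when the hierarchy has a diamond with an abstract top, and two properties suffice for undecidability.
For shapes in which no repeated group mixes different triple constraints, the same criterion separates NEXPTIME-complete cases from cases in the polynomial hierarchy.
The main step is to show that it is undecidable whether a semilinear subset of $\N^2$ is a non-trivial sum of two semilinear sets.
\keywords{RDF \and ShEx \and multiple inheritance \and semilinear sets}
\end{abstract}

\section{Introduction}

The Shape Expressions language (ShEx) describes the neighbourhoods of nodes in RDF graphs~\cite{Staworko15}.
Boneva, Labra Gayo, Prud'hommeaux, Thornton and Waagmeester~\cite{Boneva25} have added inheritance to it.
A shape can now extend several parents, an ancestor reached along several paths contributes only once, and abstract shapes hold material that exists only to be shared.

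Their semantics goes from a hierarchy of definitions to the meaning of each shape.
The maintainer of a schema written without inheritance has to go the other way.
The meaning of the concrete shapes is fixed, because data already depends on it, and the intended hierarchy is known from the application.
What has to be found is the content of the abstract shapes, and what each concrete shape adds to its parents.
We call this \emph{fitting} the shapes to the hierarchy.
Can a tool decide whether a fit exists?

We answer this question for every hierarchy, for closed shapes over pairwise disjoint triple constraints and inheritance by extension alone.
The answer depends on one pattern, the \emph{abstract diamond}: an abstract label, two of whose topmost concrete descendants have a common concrete descendant.
Without this pattern, a greedy algorithm finds a fit or reports that none exists, however much multiple inheritance the hierarchy has.
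With it, the problem is undecidable for shapes with two properties, and no computable function bounds the size of the smallest fit.
With one triple constraint it is still NEXPTIME-complete.
The smallest undecidable hierarchy occurs in the running example of~\cite{Boneva25}, where a coloured circle is both a circle and a coloured figure, and figures are abstract.

Sect.~\ref{sec:example} gives examples and notation, and Sect.~\ref{sec:problem} states the problem and the results.
Sect.~\ref{sec:lower} contains the lower bounds and Sect.~\ref{sec:algo} the algorithms.
Sect.~\ref{sec:discussion} discusses the assumptions and earlier work.
The longer proofs are given in full in the appendix.

\section{Motivating example and background}
\label{sec:example}

A schema has three closed shapes, with triple expressions
$$
\textit{Customer}: n \each c \qquad
\textit{Supplier}: n \each b \qquad
\textit{Partner}: n \each c \each b
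$$
where the triple constraints $n$, $c$ and $b$ ask for a name, a card and a bank account.
We want \textit{Partner} to extend both \textit{Customer} and \textit{Supplier}.
With these three labels alone this is impossible, as a partner would inherit two names.
It becomes possible if \textit{Customer} and \textit{Supplier} extend an abstract label \textit{Party}.
Then \textit{Party} contributes $n$, its two children contribute $c$ and $b$, and \textit{Partner} contributes nothing.

The content of \textit{Party} cannot always be read off the syntax.
Keep the hierarchy, and suppose that there is a single triple constraint.
Let a customer have at most $5$ triples, a supplier $0$, $2$, $3$ or $5$ triples, and a partner at most $7$.
Adding sets of numbers elementwise, we have
$$
\{0,\ldots,5\} = \{0,2\}+\{0,1,2,3\} = \{0,3\}+\{0,1,2\},
\qquad
\{0,2,3,5\} = \{0,2\}+\{0,3\}.
$$
So \textit{Party} could allow $0$ or $2$ triples, or it could allow $0$ or $3$.
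The first choice lets a partner inherit $8$ triples and fails.
The second gives exactly $\{0,\ldots,7\}$.

\subsubsection{Background}

We use the syntax and semantics of~\cite{Boneva25}.
An \emph{alphabet} is a list $a_1,\ldots,a_d$ of triple constraints, called \emph{letters}.
Each has the form $p\;@y$, where $y$ is defined by a node constraint with infinitely many values, and no triple matches two letters.
For instance, $d$ different properties with unconstrained values form an alphabet.
An \emph{expression} is a triple expression over an alphabet:
$$e ::= \varepsilon \;\big|\; a_i \;\big|\; (e \mid e) \;\big|\; (e \each e) \;\big|\; e^*.$$
We abbreviate $a \each \cdots \each a$ with $k$ copies as $a^k$, and all $k$ copies count towards the size.

For $A,B\subseteq\N^d$, let $A+B=\{u+v : u\in A,\ v\in B\}$.
We write $O$ for the set containing only the zero vector, in any dimension. An empty sum equals $O$.
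Let $\mathbf{1}_i$ be the $i$-th unit vector.
An expression denotes a subset of $\N^d$, given by
$$
\sem{\varepsilon}=O,\qquad \sem{a_i}=\{\mathbf{1}_i\},\qquad
\sem{e\mid f}=\sem{e}\cup\sem{f},\qquad \sem{e\each f}=\sem{e}+\sem{f},
$$
and $\sem{e^*}$ is the set of finite sums of elements of $\sem{e}$.
A set of triples \emph{has count} $v$ if all its triples match letters and exactly $v_i$ of them match $a_i$.
It satisfies $e$ if and only if it has a count in $\sem{e}$.

The sets $\sem{e}$ are exactly the non-empty semilinear sets~\cite{ES69}.
The semilinear sets are exactly those definable in Presburger arithmetic~\cite{GS66}, which is decidable.
All these translations are effective.

An expression is \emph{star-free} if it contains no star.
It is \emph{restricted} if no starred sub-expression contains `$\each$', as in~\cite{Ahmetaj26}.
It is \emph{tame} if every starred sub-expression either contains no `$\each$' or uses at most one letter.
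Restricted expressions and one-letter expressions are tame.

\section{The fitting problem}
\label{sec:problem}

\begin{definition}[hierarchy]
A \emph{hierarchy} $H$ is a finite directed acyclic graph whose vertices, called \emph{labels}, are each either \emph{abstract} or \emph{concrete}.
Edges lead from a label to its parents.
The set $\anc(x)$ of \emph{ancestors} of $x$ consists of the labels reachable from $x$, including $x$.
If $z\in\anc(x)$, then $x$ is a \emph{descendant} of $z$.
\end{definition}

A family $f=(f_x)_{x\in H}$ of expressions turns $H$ into a schema with the rules
$$x \to \extends\, X_x\ \closed{f_x},$$
where $X_x$ is the set of parents of $x$, together with the node constraints of the alphabet.
This schema has no negative dependencies, so it is well-defined in the sense of~\cite{Boneva25}.
Satisfaction always refers to its maximal typing.

\begin{definition}[fit]
Suppose that every concrete label $x$ of $H$ is given an expression $e_x$, its \emph{target}.
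A family $f$ over the same alphabet is a \emph{fit} if, for every concrete $x$ and in every graph, the definition of $x$ and the shape $\closed{e_x}$ are satisfied by the same nodes.
The problem $\Fit(H)$ asks, given an alphabet and targets, whether a fit exists.
\end{definition}

\begin{lemma}
\label{lem:equations}
Let $S_x=\sem{e_x}$ and $F_z=\sem{f_z}$. Then $f$ is a fit if and only if
\begin{equation}
\label{eq:fit}
\sum_{z\in\anc(x)}F_z=S_x \qquad\text{for every concrete label } x.
\end{equation}
\end{lemma}

From now on, we identify fits with solutions of~\eqref{eq:fit} in non-empty semilinear sets.
Whether a given family is a fit is a sentence of Presburger arithmetic, so $\Fit(H)$ is recursively enumerable (r.e.).

\begin{definition}[abstract diamond]
An \emph{heir} of an abstract label $z$ is a concrete descendant $x$ of $z$ such that no other concrete descendant of $z$ is an ancestor of $x$.
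An \emph{abstract diamond} consists of an abstract label $z$, two distinct heirs $x_1,x_2$ of $z$, and a concrete common descendant $x_3$ of $x_1$ and $x_2$.
\end{definition}

\begin{example}
\textit{Party}, \textit{Customer}, \textit{Supplier} and \textit{Partner} form an abstract diamond.
So do \textit{Figure}, \textit{Circle}, \textit{ColouredFigure} and \textit{ColouredCircle} in~\cite{Boneva25}.
A hierarchy has no abstract diamond if every label has at most one parent, or if every label is concrete.
\end{example}

\begin{theorem}
\label{thm:main}
Let $H$ be a fixed hierarchy.
\begin{enumerate}
\item If $H$ has no abstract diamond, then $\Fit(H)$ is decidable.
For tame targets it is in the polynomial hierarchy.
\item If $H$ has an abstract diamond, then $\Fit(H)$ is r.e.-complete, already over two letters.
For tame targets it is NEXPTIME-complete.
It remains NEXPTIME-hard over one letter, and for restricted targets over alphabets of unbounded size.
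\end{enumerate}
\end{theorem}

\begin{corollary}
If $H$ has an abstract diamond, then no computable function of the size of two-letter targets bounds the size of their smallest fit, when one exists.
\end{corollary}

Indeed, such a bound would make $\Fit(H)$ decidable by exhaustive search.

The lower bounds come from a question about a single shape.
A non-empty set $S\subseteq\N^d$ is a \emph{proper sum} if $S=A+B$ for some $A,B\subseteq\N^d$, both different from $O$.
It is \emph{decomposable} if $A$ and $B$ can moreover be chosen semilinear.
Thus $\sem{e}$ is decomposable when $\closed{e}$ can be written as an extension in which both the parent and the child contribute something.

\begin{theorem}
\label{thm:dec}
Deciding whether $\sem{e}$ is decomposable is r.e.-complete, already over two letters.
It is NEXPTIME-complete for tame expressions, for one-letter expressions, and for star-free expressions over alphabets of unbounded size.
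\end{theorem}

\section{Hierarchies with an abstract diamond}
\label{sec:lower}

We first reduce decomposability, for sets of a special form, to fitting.
We then encode systems of Boolean constraints in sets of that form, and finally encode computations in such systems.

\subsection{From decomposability to fitting}

The definition of a fit does not require any label to contribute.
We enforce this with a small pattern near the origin.
For $c\in\N$ write $\ov{c}=c\,\mathbf{1}_1$, and let $I=\{\ov{0},\ov{1},\ldots,\ov{15}\}$.

\begin{definition}[marked set]
A set $S\subseteq\N^d$ is \emph{marked} if $S\cap I=\{\ov{0},\ov{5},\ov{10}\}$, and $\ov{10}\notin A\cup B$ whenever $S=A+B$ with $A,B\neq O$.
\end{definition}

\begin{lemma}
\label{lem:diamond}
Let $H$ have an abstract diamond.
From an expression $e$ such that $\sem{e}$ is marked, one can compute in polynomial time targets that have a fit if and only if $\sem{e}$ is decomposable.
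Every target is either $e$ or a restricted expression over the same alphabet.
\end{lemma}

In the proof, $x_1$ gets the target $e$.
The target of $x_2$ prevents the two heirs from sharing all of $\sem{e}$, and the target of $x_3$ prevents them from sharing nothing.

\subsection{Constraint systems}

\begin{definition}[system]
A \emph{system} in dimension $d$ consists of:
\begin{itemize}
\item a finite set $K$ of \emph{variables}, each $k\in K$ with a \emph{domain} $V_k\subseteq\N^d$;
\item a set of \emph{links}, which are two-element subsets $\{k,l\}$ of $K$, each with an \emph{exemption set} $E_{kl}\subseteq\N^d$;
\item a finite set $\Gamma$ of \emph{clauses}, each $\gamma\in\Gamma$ with an exemption set $E_\gamma\subseteq\N^d$.
A clause is a non-empty disjunction of literals on distinct variables that have a common domain $V_\gamma$.
\end{itemize}
Each domain and exemption set is given by an expression or declared empty.
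A \emph{cell} is a pair $(k,v)$ with $v\in V_k$.
Cells $(k,u)$ and $(l,v)$ are \emph{tied} if $\{k,l\}$ is a link and $u+v\notin E_{kl}$.
We require that every cell is tied to some cell.
\end{definition}

\begin{definition}[solution]
A \emph{solution} of a system is a map $\alpha$ from cells to $\{0,1\}$ such that tied cells have equal values and, for every clause $\gamma$ and every $v\in V_\gamma\setminus E_\gamma$, the assignment $k\mapsto\alpha(k,v)$ satisfies $\gamma$.
It is \emph{semilinear} if $\{v:\alpha(k,v)=1\}$ is semilinear for every $k$.
\end{definition}

\begin{example}
\label{ex:invariant}
Let $g:\N\to\N$ have a semilinear graph, and let $s,s'\in\N$.
Take variables $k_1,k_2$ with domain $\N\times\{0\}$ and $k_3$ with domain $\{0\}\times\N$, and two links with
$$E_{k_1k_3}=\{(i,j):j\neq i\},\qquad E_{k_2k_3}=\{(i,j):j\neq g(i)\}.$$
Every cell is tied.
The links say that for some $P\subseteq\N$, the variable $k_3$ holds at $(0,j)$ iff $j\in P$, $k_1$ holds at $(i,0)$ iff $i\in P$, and $k_2$ holds at $(i,0)$ iff $g(i)\in P$.
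Add the clause $\neg k_1\lor k_2$ with no exemptions, the clause $k_1$ exempt everywhere except at $(s,0)$, and the clause $\neg k_1$ exempt everywhere except at $(s',0)$.
The solutions then correspond to the sets $P$ with $s\in P$, $s'\notin P$ and $g(P)\subseteq P$.
If $P$ is finite, then the solution is semilinear.
\end{example}

\begin{proposition}
\label{prop:encoding}
From a system in dimension $d$ one can compute an expression $e$ over $d$ letters such that:
\begin{enumerate}
\item $\sem{e}$ is marked;
\item if $\sem{e}$ is a proper sum, then the system has a solution;
\item if the system has a semilinear solution, then $\sem{e}$ is decomposable.
\end{enumerate}
For a fixed number of variables and clauses, the computation takes polynomial time.
If the system is given by star-free expressions, then $e$ is star-free.
\end{proposition}

The two summands of $\sem{e}$ play the roles of the two truth values, and each cell has to go into one of them.
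Leaving a sum out of $\sem{e}$ forces its two terms into the same summand.
Including a sum that has few representations forces the terms of one representation into different summands.
Kim and Roush~\cite{KimRoush} used these two effects for finite instances.
Here there may be infinitely many cells, and $\sem{e}$ has to be written down without knowing a solution.
We therefore give both summands a fixed padding that produces all the sums we do not wish to constrain.

\subsection{Lower bounds}

\begin{proposition}
\label{prop:hard}
Decomposability of $\sem{e}$ is r.e.-hard over two letters, NEXPTIME-hard over one letter, and NEXPTIME-hard for star-free expressions.
All three reductions produce only marked sets.
\end{proposition}

The first reduction applies Example~\ref{ex:invariant} to the step function of a counter machine.
The other two describe tilings of an exponentially large torus, with positions given by their residues modulo small primes.

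\section{Fitting algorithms}
\label{sec:algo}

The \emph{greedy family} $(G_x)_{x\in H}$ is defined from the top of the hierarchy downwards.
For abstract $x$, let $G_x=O$.
For concrete $x$, let
$$
R_x=\sum_{z\in\anc(x)\setminus\{x\}}G_z,
\qquad
G_x=\{v\in\N^d : R_x+\{v\}\subseteq S_x\}.
$$
So each concrete label contributes everything that can safely be added to what it inherits.

\begin{proposition}
\label{prop:greedy}
If $H$ has no abstract diamond, then the targets have a fit if and only if the greedy family satisfies~\eqref{eq:fit}.
This condition is decidable, and when it holds a fit can be computed.
\end{proposition}

A tame target is a union of classes of a congruence on $\N^d$ with exponentially many classes.
It then suffices to look for fits made of such unions, which gives the following bounds.

\begin{proposition}
\label{prop:tame}
For tame expressions, decomposability and $\Fit(H)$ are in NEXPTIME.
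If $H$ has no abstract diamond, then $\Fit(H)$ for tame targets is in the polynomial hierarchy.
\end{proposition}

\begin{proof}[of Theorems~\ref{thm:main} and~\ref{thm:dec}]
Both problems are r.e., since candidate expressions can be enumerated and checked.
The other upper bounds are Propositions~\ref{prop:greedy} and~\ref{prop:tame}.
The lower bounds of Theorem~\ref{thm:dec} are Proposition~\ref{prop:hard}, and Lemma~\ref{lem:diamond} transfers them to $\Fit(H)$.
\qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsubsection{Design choices}
In~\cite{Boneva25}, a definition may also carry a restriction after the keyword $\mathsf{and}$.
We exclude restrictions from fits because they allow a rewriting in which nothing is reused.
One lets every label contribute $(a_1\mid\cdots\mid a_d)^*$, and copies each target unchanged into the restriction of its label.
We use closed shapes because an open child accepts arbitrary triples on properties that it does not mention, including those of its parents.

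The undecidability does not come from requiring the sets $F_z$ to be semilinear.
In our reduction, accepting machines give targets with a fit, and rejecting machines give targets for which~\eqref{eq:fit} has no solution in any subsets of $\N^2$.
These two classes of machines are recursively inseparable.
Hence the problem stays undecidable if the $F_z$ range over any larger class of sets.

\subsubsection{Limitations}
The algorithms assume an alphabet.
They do not cover references to arbitrary shapes, finite value sets, or $\mathsf{extra}$.
The complexity upper bounds assume that cardinalities are written out, as in the syntax of~\cite{Boneva25}.
We have not determined the exact level of the polynomial hierarchy in Theorem~\ref{thm:main}.
The hard instances repeat each property many times, so they say little about schemas in which every property occurs once per shape.

\subsubsection{Related work}
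The view of triple expressions as descriptions of bags, and their connection to Presburger arithmetic, are from Staworko et al.~\cite{Staworko15}.
Containment of ShEx schemas~\cite{SW19} and equivalence of commutative regular expressions~\cite{HH16} compare given descriptions, whereas in fitting the descriptions are unknown.
Ahmetaj et al.~\cite{Ahmetaj26} introduced restricted ShEx and showed that it has the same expressive power as a fragment of SHACL.
By Theorem~\ref{thm:main}, their restriction makes fitting decidable for every hierarchy.

The closest result to Theorem~\ref{thm:dec} that we know is due to Kim and Roush~\cite{KimRoush}.
They proved that factoring Boolean polynomials, that is, decomposing explicitly given finite subsets of $\N$, is NP-complete.
Besides the use of missing and required sums, we borrow from them the packing of several coordinates into one without carries.
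For concatenation of word languages, Martens, Niewerth and Schwentick~\cite{MNS10} showed that primality is PSPACE-complete for deterministic automata.
They too were motivated by schema design, in their case for XML.
Sieder~\cite{Sieder19} treats finite languages.
Residuals and saturation, which underlie Sect.~\ref{sec:algo}, are standard tools of that area and go back to Conway~\cite{Conway71}.

Je\.z and Okhotin~\cite{JO09} proved undecidability results for equations over subsets of $\N$ with addition only.
Their equations have unknowns on both sides.
In~\eqref{eq:fit} one side is constant, and the one-dimensional case is decidable.
Using the run of a halting machine as a semilinear invariant is a known device, see~\cite{Fijalkow19}, and encoding by residues in one-letter expressions goes back to Stockmeyer and Meyer~\cite{SM73}.
We know of no earlier work on fitting, and of no earlier proof that decomposability of semilinear sets is undecidable.

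\subsubsection{Conclusions}
In the setting studied here, fitting is decidable with multiple inheritance alone and with abstract labels alone.
It becomes undecidable exactly when the two combine into an abstract diamond.
A refactoring tool can therefore be complete if it asks its user for a target for the top of each abstract diamond until none remains, or if it accepts only tame shapes.

\appendix
\section*{Appendix}

We often use the following observation.
If $A+B$ contains $0$, then $A$ and $B$ contain $0$, and so both are subsets of $A+B$.

\subsubsection{Lemma~\ref{lem:equations}}
By line~17 of the semantics in~\cite{Boneva25}, a set of triples satisfies $\closed{e}$ if and only if it satisfies $e$.
By line~18, a node satisfies the definition of $x$ if and only if its neighbourhood can be partitioned into sets $M_z$, one for each $z\in\anc(x)$, such that $M_z$ satisfies $f_z$.
This holds if and only if the neighbourhood has a count in $\sum_{z\in\anc(x)}F_z$.
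Since every letter has infinitely many values, every vector is the count of some neighbourhood in some graph.
The lemma follows.
\qed

\subsubsection{Lemma~\ref{lem:diamond}}
Let $S=\sem{e}$ and $J=\N^d\setminus I$. Put
$$Q=O\cup J,\qquad S'=\{\ov0,\ov5\}\cup J,\qquad S''=\{\ov0,\ov5,\ov{10}\}\cup J.$$
The set $J$ is denoted by $(a_1^{16}\mid a_2\mid\cdots\mid a_d)\each(a_1\mid\cdots\mid a_d)^*$, so $S'$ and $S''$ have restricted expressions of linear size.
As $J+\N^d=J$, we have $Z+Q=Z\cup J$ whenever $0\in Z$. In particular $Q+Q=Q$.

Fix an abstract diamond $z,x_1,x_2,x_3$.
For concrete $y$, let $h(y)$ be the set of heirs of $z$ in $\anc(y)$.
It is non-empty exactly when $y$ is a descendant of $z$.
Define
$$
S_y=\begin{cases}
O&\text{if } h(y)=\emptyset,\\
S&\text{if } h(y)=\{x_1\},\\
S'&\text{if } h(y)\neq\emptyset \text{ and } x_1\notin h(y),\\
S''&\text{otherwise.}
\end{cases}
$$
Then $x_1$, $x_2$ and $x_3$ have the targets $S$, $S'$ and $S''$, respectively.

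Suppose that $S=A+B$ with semilinear $A,B\neq O$.
Both are subsets of $S$ and neither contains $\ov{10}$.
So $\ov{10}$ arises as $\ov5+\ov5$, and $A\cap I=\{\ov0,\ov5\}$.
Put $F_z=A$, $F_{x_1}=B$, $F_x=Q$ for every other heir $x$ of $z$, and $F_x=O$ for all remaining labels.
This is a fit, because $Q+Q=Q$, $A+Q=S'$ and $A+B+Q=S''$.

Conversely, let $(F_x)$ solve~\eqref{eq:fit}.
Let $A$ be the sum of the $F_x$ over $\anc(x_1)\cap\anc(x_2)$.
For $i=1,2$, let $B_i$ be the sum over the other ancestors of $x_i$.
Let $B_3$ be the sum over $\anc(x_3)\setminus(\anc(x_1)\cup\anc(x_2))$. Then
$$A+B_1=S,\qquad A+B_2=S',\qquad A+B_1+B_2+B_3=S'',$$
and all four sets contain $0$.
If $B_1=O$, then $S=A\subseteq S'$, although $\ov{10}\in S\setminus S'$.
If $A=O$, then $\ov{15}\in S+S'=B_1+B_2\subseteq S''$, which is false.
So $S=A+B_1$ is a proper sum, and its summands are semilinear if the $F_x$ are.
\qed

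\subsubsection{Proposition~\ref{prop:encoding}}
Given sets of vectors $D$ and $W\subseteq C$, call a pair $(X,Y)$ a \emph{split} of $(D,W,C)$ if
$$X\cup Y=D\qquad\text{and}\qquad (X+Y)\cup W=C.$$
We turn solutions into splits, and splits into proper sums.
Both steps add bounded coordinates, which a third step removes.

\smallskip\noindent
\textit{Step 1: from solutions to splits.}
Let $L$ be the disjoint union of $K$, $\Gamma$ and $\{0,1\}$, and let $[j]\in\Z^L$ be the unit vector of $j\in L$.
We work in $\Z^L\times\N^d$, and call the first component of an element its \emph{tag}.
The set $D$ consists of:
\begin{itemize}
\item the element $([k],v)$ for every cell $(k,v)$, which we identify with that cell;
\item two \emph{poles} $\pi_0=([0],0)$ and $\pi_1=([1],0)$;
\item a \emph{probe} $([\gamma]-[k],0)$ for every clause $\gamma$ and every variable $k$ of $\gamma$.
\end{itemize}
Let $b(\gamma,k)\in\{0,1\}$ be the value of $k$ that makes its literal in $\gamma$ false, and let $U=O\cup\bigcup_kV_k$.
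For every sum $\sigma$ of two of the tags listed above, the table gives the sets $W_\sigma=\{v:(\sigma,v)\in W\}$ and $C_\sigma=\{v:(\sigma,v)\in C\}$.
No other tags occur in $W$ or $C$.

\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{rlll}
\toprule
&$\sigma$&$W_\sigma$&$C_\sigma$\\
\midrule
1.&$[k]+[l]$ for a link $\{k,l\}$&$E_{kl}$&$E_{kl}$\\
2.&$[\gamma]$&$E_\gamma$&$E_\gamma\cup V_\gamma$\\
3.&$[0]+[1]$&$\emptyset$&$O$\\
4.&$2[0]$ or $2[1]$&$\emptyset$&$\emptyset$\\
5.&$[b(\gamma,k)]+[\gamma]-[k]$&$\emptyset$&$\emptyset$\\
6.&any other sum&$U+U$&$U+U$\\
\bottomrule
\end{tabular}
\end{center}

Consider a sum of two elements of $D$.
Its coordinates in $\Gamma$ and in $\{0,1\}$ show how many of the two are probes, of which clauses, and which poles occur.
The coordinates in $K$ then give the following.
A tag on line~1 arises only from a cell of $k$ and a cell of $l$.
A tag on line~2 arises only from a probe $([\gamma]-[k],0)$ and a cell of the same variable $k$.
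Line~3 arises only from $\pi_0+\pi_1$, and line~4 only from a pole added to itself.
Line~5 arises only from the probe $([\gamma]-[k],0)$ and the pole $\pi_{b(\gamma,k)}$.

Let $\alpha$ be a solution.
Extend it to $D$ by giving $\pi_b$ the value $b$ and each probe the value $b(\gamma,k)$.
Put $X=\alpha^{-1}(0)$ and $Y=\alpha^{-1}(1)$.
We check $(X+Y)\cup W=C$ line by line.
On line~1, cells with different values are not tied, so the sum of their vectors is in $E_{kl}$.
On line~2, all sums lie in $V_\gamma$.
Moreover, at each $v\in V_\gamma\setminus E_\gamma$ some literal is true, so its cell and its probe have different values and $([\gamma],v)\in X+Y$.
The two terms on line~3 have different values, and those on lines~4 and~5 have equal values.
On line~6, all sums lie in $U+U$.
So $(X,Y)$ is a split.

Conversely, let $(X,Y)$ be a split. We claim:
\begin{itemize}
\item[$(*)$] if $\xi,\eta\in D$ and $\xi+\eta\notin C$, then $\xi$ and $\eta$ both lie in $X\setminus Y$ or both lie in $Y\setminus X$.
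\end{itemize}
Indeed, if $\xi\in X$, then $\eta\notin Y$, hence $\eta\in X$, hence $\xi\notin Y$. The case $\xi\in Y$ is symmetric.
Every $\xi\in D$ has such a partner $\eta$: a cell by line~1, since it is tied to some cell, a pole by line~4, and a probe by line~5.
So $X$ and $Y$ partition $D$.
By line~3 the poles are separated, and after exchanging $X$ and $Y$ if necessary we have $\pi_0\in X$ and $\pi_1\in Y$.
Let $\alpha$ be $0$ on $X$ and $1$ on $Y$.
By $(*)$, tied cells have equal values and each probe has the value $b(\gamma,k)$.
If $v\in V_\gamma\setminus E_\gamma$, then $([\gamma],v)\in C\setminus W\subseteq X+Y$.
So $\alpha(k,v)\neq b(\gamma,k)$ for some variable $k$ of $\gamma$, and $\gamma$ holds at $v$.
Thus $\alpha$ restricted to the cells is a solution.

Now add the all-ones vector of $\Z^L$ to the tags in $D$, and twice that vector to the tags in $W$ and $C$.
This only translates the splits.
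From now on, tags have entries in $[0,2]$ for $D$ and in $[0,4]$ for $W$ and $C$.
Their pole coordinates are positive, so $0\notin D\cup C$.
A semilinear solution gives a split into semilinear sets.

\smallskip\noindent
\textit{Step 2: from splits to sums.}
Add one more coordinate, the \emph{level}, and define a set $\widehat S$ by its part at each level. All other levels are empty.
$$
\begin{array}{c|ccccccccc}
\text{level}\;&\;0\;&\;5\;&\;6\;&\;7\;&\;10\;&\;11\;&\;12\;&13&14\\
\hline
\text{part}\;&O&O&D&W&O&D&C&\;D+W\;&\;W+W
\end{array}
$$
Given a split $(X,Y)$, let $A$ have the parts $O,O,X,W$ at levels $0,5,6,7$, and let $B$ have the parts $O,O,Y,W$ at these levels.
Then $A+B$ has the parts $O,O,X\cup Y,W$ at levels $0,5,6,7$.
At levels $10$ to $14$ its parts are
$$O,\quad X\cup Y,\quad (X+Y)\cup W,\quad (X\cup Y)+W,\quad W+W.$$
Hence $\widehat S=A+B$, with $A,B\neq O$. These sets are semilinear if $X$ and $Y$ are.

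Conversely, let $\widehat S=A+B$ with $A,B\neq O$, and write $A_i,B_i$ for the parts at level $i$.
Both sets contain $0$ and are subsets of $\widehat S$, so each has an element of level at least $5$.
As $\widehat S$ has no element of level $15$ or more, neither has an element of level at least $10$.
So $A$ and $B$ use only the levels $0,5,6,7$, and $A_0=B_0=O$.
Levels $6$ and $12$ give
$$D=A_6\cup B_6,\qquad C=(A_6+B_6)\cup(A_5+B_7)\cup(A_7+B_5).$$
The last two sums are subsets of $W$, and $W\subseteq C$.
Hence $C=(A_6+B_6)\cup W$, and $(A_6,B_6)$ is a split.

\smallskip\noindent
\textit{Step 3: back to dimension $d$.}
Let $m=|L|+1$. We have $\widehat S\subseteq[0,14]^m\times\N^d$, with the level as the first coordinate. Define
$$
\varphi(t_0,\ldots,t_{m-1},v)=\Big(\sum_{i<m}29^it_i+29^mv_1,\ v_2,\ldots,v_d\Big),
\qquad S=\varphi(\widehat S).
$$
The map $\varphi$ is additive, and it is injective on $[0,28]^m\times\N^d$.
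If $\widehat S=A+B$ with $A,B\neq O$, then $S=\varphi(A)+\varphi(B)$ is a proper sum, and $\varphi$ preserves semilinearity.
Conversely, since $0\in S$, any two summands of $S$ have the form $\varphi(A),\varphi(B)$ with $A,B\subseteq\widehat S$.
Then $\varphi(A+B)=\varphi(\widehat S)$ and $A+B\subseteq[0,28]^m\times\N^d$, so $A+B=\widehat S$.
Together with Steps~1 and~2, this proves items~2 and~3.

An element of $\widehat S$ is mapped into $I$ only if all its coordinates except the level are zero.
Since $0\notin D\cup C$ and $W\subseteq C$, such elements exist exactly at the levels $0,5,10$.
By Step~2, the summands of a proper sum have no element of level $10$.
So $S$ is marked.

It remains to write an expression for $S$.
The set $\widehat S$ is a union of sets $\{t\}\times Z$, where $t\in[0,14]^m$ and $Z$ is a sum of at most four domains and exemption sets.
The number of these sets is bounded in terms of $m$.
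Discard the empty ones.
To denote $\varphi(\{t\}\times Z)$, replace $a_1$ by $a_1^{29^m}$ in the expression for $Z$, and add $\sum_i29^it_i$ further copies of $a_1$ with `$\each$'.
This creates no star in a star-free expression, and takes polynomial time for fixed $m$.
\qed

\subsubsection{Proposition~\ref{prop:hard}}
All three reductions go through Proposition~\ref{prop:encoding}, so they produce marked sets.

\smallskip\noindent
\textit{Two letters.}
Let $\mathcal M$ be a deterministic Turing machine without input, which may accept, reject or run forever.
By~\cite{Minsky67}, we can compute a deterministic two-counter machine with the same outcome that starts with zero counters and empties them before halting.
Let its states be $0,\ldots,r-1$.
Encode state $j$ with counter values $c_1,c_2$ as $j+r\,2^{c_1}3^{c_2}$.

Define $g(j+ry)$, for $0\le j<r$ and $y\in\N$, by the instruction of state $j$.
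Let $q\in\{2,3\}$ be the prime of the counter that it uses.
An increment leading to state $j'$ gives $j'+rqy$.
A conditional decrement, leading to $j'$ on success and to $j''$ on zero, gives $j'+ry/q$ if $q$ divides $y$, and $j''+ry$ otherwise.
A halting state gives $j+ry$.
The graph of $g$ is Presburger definable.

Apply Example~\ref{ex:invariant} with the codes $s$ and $s'$ of the initial and the rejecting configuration, and let $e_{\mathcal M}$ be the expression given by Proposition~\ref{prop:encoding}.
If $\mathcal M$ accepts, then the orbit of $s$ under $g$ is finite and avoids $s'$, so $\sem{e_{\mathcal M}}$ is decomposable.
If $\mathcal M$ rejects, then the system has no solution, so $\sem{e_{\mathcal M}}$ is not a proper sum.

To reduce from the halting problem, let $\mathcal N$ be any machine.
By Kleene's recursion theorem, we can compute from $\mathcal N$ a machine $\mathcal M$ that behaves as follows.
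It constructs its own expression $e_{\mathcal M}$, and then runs $\mathcal N$ in parallel with an exhaustive search for a decomposition of $\sem{e_{\mathcal M}}$.
It accepts if $\mathcal N$ halts first, and rejects if the search succeeds first.
Rejection is impossible, since it would imply that no decomposition exists.
So if $\mathcal N$ halts, then $\mathcal M$ accepts and $\sem{e_{\mathcal M}}$ is decomposable.
If $\mathcal N$ does not halt, then the search never succeeds, and $\sem{e_{\mathcal M}}$ is not decomposable.

\smallskip\noindent
\textit{One letter, and star-free expressions.}
We use the following consequence of~\cite[Theorem~6.1.2]{BGG97}.
For every problem in NEXPTIME there are a finite set $\Theta$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$, a polynomial $\ell$, and a polynomial-time map from instances to words $w_0\cdots w_{n-1}$ over $\Theta$, with the following property.
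For all $P_1,P_2\ge2^{\ell(n)}$, the instance is positive if and only if the torus $\mathbb T=\Z_{P_1}\times\Z_{P_2}$ has a tiling with $w_i$ at $(i,0)$ for all $i<n$.
Here a tiling is a map $\mathbb T\to\Theta$ in which the tiles at $\xi$ and $\xi+(1,0)$ are related by $\mathit{Hor}$, and those at $\xi$ and $\xi+(0,1)$ by $\mathit{Ver}$.

Write $\ell=\ell(n)$, and let $q_1,\ldots,q_{2\ell}$ be the first $2\ell$ primes above $n$. They are polynomially bounded.
Put $P_1=q_1\cdots q_\ell$ and $P_2=q_{\ell+1}\cdots q_{2\ell}$, and identify $\mathbb T$ with $\prod_i\Z_{q_i}$ by the Chinese remainder theorem.
The two reductions differ only in the following choice:
\begin{itemize}
\item one letter: $d=1$, $V=\N$ and $\rho_i(v)=v\bmod q_i$;
\item star-free: $d=2\ell$, $V=\prod_i[0,q_i-1]$ and $\rho_i(v)=v_i\bmod q_i$.
\end{itemize}
In both cases $\rho=(\rho_i)_i:\N^d\to\mathbb T$ is additive, $\rho(V)=\mathbb T$, and $V\subseteq V+V$.
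For $Z\subseteq\mathbb T$, let $\Out(Z)=\{v\in V+V:\rho(v)\notin Z\}$.

For every tile $\theta$, take variables $\mathit{here}_\theta$, $\mathit{right}_\theta$, $\mathit{up}_\theta$ and $\mathit{mirror}_\theta$ with domain $V$.
Link the first three to $\mathit{mirror}_\theta$, with exemption sets $\Out(\{(0,0)\})$, $\Out(\{(-1,0)\})$ and $\Out(\{(0,-1)\})$, respectively.
Since $\rho(V)=\mathbb T$, every cell is tied.
Tied cells agree if and only if there are maps $c_\theta:\mathbb T\to\{0,1\}$ such that the values of these four variables at every $v\in V$ are, in order,
$$c_\theta(\rho(v)),\qquad c_\theta(\rho(v)+(1,0)),\qquad c_\theta(\rho(v)+(0,1)),\qquad c_\theta(-\rho(v)).$$
The clauses are:
\begin{itemize}
\item $\bigvee_\theta\mathit{here}_\theta$, with no exemptions;
\item $\neg\mathit{here}_\theta\lor\neg\mathit{right}_{\theta'}$ for $(\theta,\theta')\notin\mathit{Hor}$, and $\neg\mathit{here}_\theta\lor\neg\mathit{up}_{\theta'}$ for $(\theta,\theta')\notin\mathit{Ver}$, with no exemptions;
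\item $\mathit{here}_\theta$ for each $\theta$, with exemption set $\Out(N_\theta\times\{0\})$, where $N_\theta=\{i<n:w_i=\theta\}$.
\end{itemize}
A tiling that starts with $w$ gives a solution, by letting $c_\theta$ indicate the positions of $\theta$.
This solution depends only on residues, so it is semilinear.
Conversely, a solution gives such a tiling: at each position $\xi$ choose a tile $\theta$ with $c_\theta(\xi)=1$, taking $w_i$ at $(i,0)$.

The number of variables and clauses is fixed, so it remains to find short expressions for the exemption sets.
View residues as integers in $[0,q_i-1]$.
As all $q_i$ exceed $n$, we have $\rho(v)\in N_\theta\times\{0\}$ if and only if $\rho_1(v)\in N_\theta$, $\rho_i(v)=\rho_1(v)$ for all $i\le\ell$, and $\rho_i(v)=0$ for all $i>\ell$.
Membership of $\rho(v)$ in a singleton is a conjunction of conditions on one residue each.
So every exemption set is a union of polynomially many sets, each obtained from $V+V$ by fixing one or two residues.
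With one letter, such a set is denoted by $a_1^c\each(a_1^q)^*$, where $c<q$ and $q$ is one prime or a product of two.
In the star-free case it is a product of subsets of the intervals $[0,2q_i-2]$, as is $V$, and so has a star-free expression of polynomial size.
All these expressions are computable in polynomial time.
\qed

\subsubsection{Proposition~\ref{prop:greedy}}
The sets $G_x$ are effectively Presburger definable, so~\eqref{eq:fit} can be tested for them.
If it holds, then they are non-empty because the targets are, and expressions for them form a fit.

Conversely, let $(F_x)$ be a fit. We transform it into the greedy family.
Let $z$ be abstract.
Every concrete descendant of $z$ has an heir of $z$ among its ancestors, and only one, because there is no abstract diamond.
Other concrete labels have neither $z$ nor any of its heirs as an ancestor.
So~\eqref{eq:fit} is preserved if we replace $F_x$ by $F_x+F_z$ for every heir $x$ of $z$, and then replace $F_z$ by $O$.
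After doing this for each abstract label, the fit agrees with the greedy family on all abstract labels.

Now treat the concrete labels in turn, ancestors first.
When $x$ is reached, the fit agrees with the greedy family on all other ancestors of $x$, so $R_x+F_x=S_x$.
Hence $F_x\subseteq G_x$, and so $R_x+G_x=S_x$.
Replace $F_x$ by $G_x$.
This term occurs only in the equations of concrete descendants $y$ of $x$.
For these, $\anc(x)\subseteq\anc(y)$, so both before and after the replacement the left-hand side equals
$$S_x+\sum_{z\in\anc(y)\setminus\anc(x)}F_z.$$
Thus we still have a fit. In the end it is the greedy family.
\qed

\subsubsection{Proposition~\ref{prop:tame}}
For $t,r\ge1$, call $u,v\in\N^d$ \emph{$(t,r)$-congruent} if for every $i$, either $u_i=v_i$, or $u_i,v_i\ge t$ and $u_i\equiv v_i\pmod r$.
This equivalence is compatible with addition, and every class meets $[0,t+r)^d$.
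A set $A$ is \emph{$(t,r)$-periodic} if it is a union of classes.
Equivalently, $v\in A\iff v+r\mathbf 1_i\in A$ whenever $v_i\ge t$.

\smallskip\noindent
\textit{Sums.}
If $A$ is $(t,r)$-periodic and $B$ is $(t',r)$-periodic, then $A+B$ is $(t+t'+r,r)$-periodic.
To see this, let $v_i\ge t+t'+r$.
If $v=u+u'$ with $u\in A$ and $u'\in B$, then $u_i\ge t$ or $u'_i\ge t'$, and we can add $r\mathbf 1_i$ to that term.
If $v+r\mathbf 1_i=u+u'$, then $u_i\ge t+r$ or $u'_i\ge t'+r$, and we can subtract $r\mathbf 1_i$ from that term.

\smallskip\noindent
\textit{Tame expressions.}
Let $n$ be the size of the input, including the alphabet, and put $r=n!$ and $t=n(4^n+r)$.
We show that every tame input expression denotes a $(t,r)$-periodic set.
Unions preserve periodicity, and sums were treated above.
So it suffices to show that $\varepsilon$, letters and starred sub-expressions denote $(4^n,r)$-periodic sets.
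This is clear for $\varepsilon$ and letters.
It is also clear for a starred expression without `$\each$', which denotes all vectors supported on its letters.

A starred one-letter expression denotes a submonoid $A$ of one axis, which we identify with $\N$.
Unless $A=O$, it contains a positive number that is at most $n$, so it is closed under adding $r$.
The expression has a nondeterministic automaton with at most $2n$ states, and hence a deterministic one with at most $4^n$ states.
So $A$ has some period $r'\ge1$ from $4^n$ onwards.
If $v\ge4^n$ and $v+r\in A$, then $v+rr'\in A$, and so $v\in A$, as required.

\smallskip\noindent
\textit{NEXPTIME.}
Given a fit, replace each $F_z$ by the union of the $(t,r)$-classes that it meets.
The left-hand sides of~\eqref{eq:fit} can only grow.
Each new element is congruent to an old one, and so lies in $S_x$.
Hence there is a fit made of $(t,r)$-periodic sets. Note that all such sets are semilinear.
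We guess these sets on $[0,t+r)^d$.
Both sides of~\eqref{eq:fit} are then $(T,r)$-periodic for $T=|H|(t+r)$.
So it suffices to compare them on the box $\mathbb B=[0,T+r)^d$, which has exponential size.
The same argument applies to the single equation $A+B=S$, since enlarging a non-empty set other than $O$ never gives $O$.

\smallskip\noindent
\textit{The polynomial hierarchy.}
By Proposition~\ref{prop:greedy}, we have to test~\eqref{eq:fit} for the greedy family.
Each $G_x$ is $(t,r)$-periodic, because $O$ and the targets are.
So each $R_x$ is $(T,r)$-periodic.
It follows that for concrete $x$, we have $v\in G_x$ if and only if $u+v\in S_x$ for all $u\in R_x\cap\mathbb B$.
As before, \eqref{eq:fit} needs to be tested only on $\mathbb B$, and the terms of a sum that lies in $\mathbb B$ also lie in $\mathbb B$.

Unfolding the definitions thus gives a first-order sentence whose size depends only on $H$.
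Its quantifiers range over $\mathbb B$, whose elements have polynomially many bits.
Its atoms are linear equations and tests $v\in S_x$ for vectors written in binary.
These tests are in NP, since an existential Presburger formula for $S_x$ can be computed in polynomial time~\cite{SSMH04}.
Hence the problem is in the polynomial hierarchy.
\qed

\end{document}
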